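# When More Candidates Defeat Code Selection: A Sharp Worst-Case Threshold for B4

Claude

*Autonomous unpublished manuscript*

## Abstract

B4 selects a generated program by scoring groups of candidates that behave identically on generated tests. Cai recently bounded the gap between this score and exact posterior inference. For a $\mathrm{Beta}(a,1)$ prior on candidate correctness, that bound makes B4's expected loss against exact inference vanish when the number of candidates $N$ is $o(\sqrt a)$. We determine how far this guarantee extends when the data follow B4's own model and prior. If $a\to\infty$ and $N/(a^2\log a)\to\tau$, the worst expected loss over all test counts and the six other prior parameters converges to $\exp(-e/\tau)$. The loss therefore vanishes uniformly exactly when $N=o(a^2\log a)$.

B4's published prior family also fails. With two tests and the default hyperparameters, B4's success probability has limit superior at most $2^{-1000}$ as $N\to\infty$, while a blindly chosen candidate is correct with probability $1000/1001$. We find the limit law of this two-test transition as $a\to\infty$. For each fixed number $M\ge3$ of tests, the same family has large-budget loss $(c_M+o(1))/\log a$, with $c_M$ explicit. These lower bounds concern budgets far above those used in practice.

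## 1. Introduction

A developer who selects code with generated tests can always sample more candidates. Under a correct model, the extra candidates cannot hurt an exact Bayesian selector, since it may ignore them. An approximate selector has no such protection, so its guarantee should say how many candidates it can safely handle.

We study this question for B4 [2]. Its rule declares one whole group of identically behaving candidates correct and scores the resulting configuration. Cai [1] compared this rule with exact marginal inference at two extremes. When the candidate-prior strength $a$ is large relative to $N^2$, the two scores are close on every matrix. When $N\to\infty$, B4 fails in one family of two-test worlds, and a numerical grid for the default priors first shows this failure at about $4\times10^9$ candidates.

That analysis leaves the range between the extremes open. Its failure family also has prior probability zero, so it does not show that B4 fails on average under its own assumptions. We address both gaps, taking the published value $b=1$ for the second candidate-prior parameter. *Loss* means the success probability of exact inference minus that of B4, with data drawn from the model and prior that both rules use.

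1. **RQ1: How many candidates does a prior of strength $a$ protect?** As $a\to\infty$, the worst loss over test counts and the other prior parameters tends to $\exp(-e/\tau)$ at $N\sim\tau a^2\log a$ (Theorem 3). This follows from explicit finite bounds (Theorem 2). At every budget, one-test models are extremal up to a polynomial factor (Theorem 5).
2. **RQ2: Can B4 fail under its published prior?** With two tests and any fixed prior, B4 eventually rejects the correct signature whenever that signature is more probable than its complement (Theorem 6). In the published family the transition occurs on the scale $a(a+b_0)\log a$, where $b_0$ is the strength of the prior against passing invalid tests (Theorem 7).
3. **RQ3: Do a few more tests repair the failure?** They repair it only partly. For fixed $M\ge3$, the published family has large-budget loss of order $1/\log a$, while a blind choice errs with probability $1/(a+1)$ (Theorem 8).

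The upper bound extends the range of vanishing expected loss from $o(\sqrt a)$ to $o(a^2\log a)$. The lower bound shows that no uniform guarantee can go further.

## 2. Related work and scope

**B4 and its exact analysis.** The model and the whole-group rule are due to Chen et al. [2]. The marginal formula, the correction bound and the fixed-test score limit are due to Cai [1]. Cai also observed that a complementary signature can outscore the correct one, and our constructions build on that observation. Menet et al. [3] analyze other estimators of code correctness and compare them with B4 experimentally.

**Joint labels and marginal decisions.** Bryant and Williamson [4] showed that maximizing over hard mixture labels gives asymptotically biased estimates. Rajkowski [5] studies maximum a posteriori (MAP) partitions in Dirichlet process mixtures. For hidden Markov models, Lember and Koloydenko [6] note that decoding without the data can be more accurate than the Viterbi path. Kuljus and Lember [7] show that a Viterbi label can have arbitrarily small posterior probability. It is therefore known that joint maximization can give poor individual decisions. Our contribution is the threshold and the limit laws for B4. Unlike the inconsistency of Grünwald and Langford [8], these failures involve no misspecification.

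**Standard tools.** Our upper bound uses the likelihood-ratio truncation familiar from converse bounds in hypothesis testing. Table 1 relates the results to their closest predecessors.

*Table 1. Comparison with [1], for $b=1$ and large $a$.*

| Question | From [1] | This paper |
|---|---|---|
| Uniformly vanishing expected loss | If $N=o(\sqrt a)$ | If and only if $N=o(a^2\log a)$ |
| Two-test failure | Both tests valid, $\theta_1=1/2$, $\pi\ge0.96$ | Every nondegenerate world with $\pi\ge1/2$, among others |
| Two-test transition, published family | Numerical grid | Limit law |
| Three or more tests | No failure example | Leading term of the loss in the published family |

## 3. Model, selection loss, and inherited results

There are $N\ge3$ candidates and $M\ge1$ tests. The model has four independent parameters:
$$
\pi\sim\mathrm{Beta}(a,b),\quad \eta\sim\mathrm{Beta}(a_y,b_y),\quad \theta_1\sim\mathrm{Beta}(a_1,b_1),\quad \theta_0\sim\mathrm{Beta}(a_0,b_0).
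$$
Given these, candidate labels $X_i\sim\mathrm{Bernoulli}(\pi)$ and test labels $Y_j\sim\mathrm{Bernoulli}(\eta)$ are independent. In the pass matrix $E\in\{0,1\}^{N\times M}$, a correct candidate has row $Y$. An incorrect candidate passes test $j$ with probability $\theta_{Y_j}$, independently across cells.

The *published family* has $a_y=a$, $b=b_y=a_1=b_1=a_0=1$ and $b_0\ge1$. The *default priors* are its members with $a=1000$ and $b_0\in\{10^4,10^5,10^6\}$.

An observed row $r$ is called a *signature*. Let $k_r$ be its multiplicity and $m_r$ its number of ones. Let $T_{1r}$ and $T_{0r}$ count all passes in the columns where $r_j=1$ and $r_j=0$, respectively. The joint probability of $E$ and a configuration whose correct candidates are $\ell\ge1$ specified members of group $r$ is
$$
\begin{aligned}
w_r(\ell)=Z^{-1}\,&\mathrm B(a+\ell,\ b+N-\ell)\,\mathrm B(a_y+m_r,\ b_y+M-m_r)\\
\cdot\,&\mathrm B(a_1+T_{1r}-\ell m_r,\ b_1+Nm_r-T_{1r})\\
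\cdot\,&\mathrm B(a_0+T_{0r},\ b_0+(N-\ell)(M-m_r)-T_{0r}),
\end{aligned}\tag{1}
$$
where $Z$ is the product of the four prior Beta functions. The joint probability of $E$ and correctness of one specified member is
$$
A_r=\sum_{\ell=1}^{k_r}\binom{k_r-1}{\ell-1}w_r(\ell).
$$

B4 selects a candidate whose signature $\hat r$ maximizes $S_r=\log w_r(k_r)$. Exact inference maximizes $A_r$. The loss is therefore
$$
\Delta=\sum_E\Big(\max_rA_r-A_{\hat r}\Big).
$$
Fix any deterministic tie rule. Our bounds hold for all such rules, and hence for randomized rules too. We do not condition on the existence of a correct candidate; doing so only divides $\Delta$ by the probability of that event.

Unless stated otherwise, $b=1$ and $a>1$. Define
$$
R(N,a)=\sup\{\Delta:\ M\ge1,\ \ a_y,b_y,a_1,b_1,a_0,b_0>0\}.
$$

**Results used from [1].** Put $\varphi(x)=x\log x$, with $\varphi(0)=0$, and $\Phi(u,v)=\varphi(u)+\varphi(v-u)-\varphi(v)$. The function $\Phi$ is homogeneous of degree one, and $\Phi(u,v)=\Phi(v-u,v)$.

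- **(C1)** [1, §5] We have $1\le A_r/w_r(k_r)\le\exp\{(N+b-1)^2/(4(a+1))\}$. It follows that $R(N,a)\le1-\exp\{-N^2/(4(a+1))\}$.
- **(C2)** [1, §4] The maximum of $w_r(\ell)$ occurs at $\ell=1$ or $\ell=k_r$.
- **(C3)** [1, Appendix A] Fix $M$ and all eight shapes, and let the rows be iid with law $p$. If $p_r>0$, then almost surely
$$
\frac{S_r}N\to F_r=\Phi(p_r,1)+\Phi\big(u_{1r},(1-p_r)m_r\big)+\Phi\big(u_{0r},(1-p_r)(M-m_r)\big),
$$
where $u_{ir}=\sum_{s\ne r}p_s\sum_{j:r_j=i}s_j$.

**Counts.** Let $K$ be the number of correct candidates and put $D=N-K$. Write $\nu(k)=\mathbb P(K=k)$ and $\rho(d)=\mathbb P(K\le d)$. Beta integration gives
$$
\nu(k)=\frac{\binom{a+k-1}{k}}{\binom{a+N}{N}},\qquad \frac{\nu(k-1)}{\nu(k)}=\frac{k}{a+k-1},\qquad \rho(d)=\prod_{k=d+1}^N\frac{k}{a+k}.\tag{2}
$$
In particular, $\nu$ is increasing. Put $\Lambda=-\log\nu(0)=\sum_{k=1}^N\log(1+a/k)$. Comparing sums with integrals yields
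$$
\Lambda\le a\log(1+N/a)+a,\qquad \rho(d)\le\Big(\frac{a+d+1}{a+N+1}\Big)^a.\tag{3}
$$

Let $V$ count the rows that differ from $Y$. The triple $\omega=(Y,\theta_0,\theta_1)$ is independent of $D$. Given $\omega$, the tests expose an incorrect candidate with probability
$$
q=1-\theta_1^{m_Y}(1-\theta_0)^{M-m_Y}.
$$
Hence
$$
P_q(n):=\mathbb P(V=n\mid\omega)=q^n\sum_{j=0}^{N-n}\nu(N-n-j)\binom{n+j}{n}(1-q)^j.\tag{4}
$$

### 3.1 A one-test construction

Take $M=1$, fix $\eta,q\in(0,1)$, and set $\theta_1=1-q$ and $\theta_0=1$. A valid test catches each incorrect candidate with probability $q$. An invalid test is passed by exactly the incorrect candidates. A matrix with $n$ zeros, $1\le n<N$, has
$$
\binom Nn w_1(N-n)=\eta\,\nu(N-n)q^n,\qquad \binom Nn w_0(n)=\binom NnA_0=(1-\eta)\nu(n).\tag{5}
$$

These point masses are weak limits of Beta priors, so the finitely many weights converge along approximating priors. Strict preferences persist near the limit. Every summand of $\Delta$ is nonnegative. Thus, for any set $\mathcal E$ of such matrices on which $w_0(n)>w_1(N-n)$,
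$$
R(N,a)\ge\sum_{E\in\mathcal E}(A_1-A_0).\tag{6}
$$

Equation (5) suggests the scale of the threshold. Suppose the test is valid, so that $n$ is of order $qN/a$. The wrong group pays roughly $a\log a$ in log-score for asserting that few candidates are correct. The right group pays $n\log(1/q)$ for asserting that every incorrect candidate was caught. The second cost grows with $N$, and it grows fastest at $q=1/e$. The next section makes this balance rigorous.

## 4. Finite loss bounds and the collapse threshold

**Lemma 1 (Comparison with rare configurations).** *For all positive shapes, including any $b>0$,*
$$
\mathbb P(\hat r\ne Y)-\frac b{a+b}\le\Delta\le\mathbb P(\hat r\ne Y).\tag{7}
$$
*Put $f_n=\mathbb P(\hat r\ne Y\mid\omega,V=n)$. Then $f_0=0$, and for every integer $d<N/2$,*
$$
\sum_{n=1}^d\mathbb P(D=n)\,\mathbb E[q^nf_n]\le\mathbb P(1\le K\le d).\tag{8}
$$

*Proof.* The upper bound in (7) follows from $A_r\le\mathbb P(Y=r,E)$. For the lower bound, exact inference succeeds at least as often as a fixed candidate, which is correct with probability $a/(a+b)$. B4 can succeed only if $\hat r=Y$. When $V=0$ the only signature is $Y$, so $f_0=0$.

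Condition on $\omega$, $D$ and $V=n$. The rows that differ from $Y$ occupy a uniformly random $n$-subset. They are iid from the incorrect-row law conditioned to differ from $Y$. This description does not involve $D$, so the $n$th term of (8) equals $\mathbb P(D=V=n,\ \hat r\ne Y)$.

When $D=V\le d$, the vector $Y$ is the strict majority signature $y$ of $E$, and the correct candidates form its whole group. A matrix therefore contributes to the left side of (8) only if $k_y\ge N-d$ and $\hat r\ne y$. In that case $k_{\hat r}\le d$, and its contribution is
$$
w_y(k_y)\le w_{\hat r}(k_{\hat r})\le\mathbb P(1\le K\le d,\ E).
$$
Summing over $E$ proves (8). ∎

**Theorem 2 (Finite bounds).** *Let $\gamma=(a-1)/(N+a-1)$. For every integer $0\le d<N/2$ and all $x\ge1$ and $h>0$,*
$$
R(N,a)\le(1-\gamma)^{d+1}+x^{-e\gamma}+\frac{x\rho(d)}\gamma,\tag{9}
$$
$$
R(N,a)\ge\frac a{a+1}\Big(1-\frac{e(\Lambda+h+1)}N\Big)_+^{a+1}-2e^{-h}.\tag{10}
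$$

*Proof of (9).* By (2), $\nu(k-1)\le(1-\gamma)\nu(k)$. Summing this inequality gives $\mathbb P(D\ge j+1)\le(1-\gamma)\mathbb P(D\ge j)$. Thus $D$ is stochastically dominated by a geometric variable with tail $(1-\gamma)^j$.

Put $u=1-(1-\gamma)(1-q)\in(\gamma,1)$. Binomial thinning of that geometric variable with probability $q$ gives the generating function $s\mapsto\gamma/(u-(u-\gamma)s)$. This is again geometric, with ratio $1-\gamma/u$. Since $u\log(1/u)\le1/e$,
$$
\mathbb P(V\ge n\mid\omega)\le(1-\gamma/u)^n\le e^{-\gamma n/u}\le u^{e\gamma n}.
$$
Applying this to the least $n$ with $u^{-n}>x$ shows that $\mathbb P(u^{-V}>x)\le x^{-e\gamma}$.

Next, (4) and the negative binomial series give
$$
P_q(n)\le\nu(N-n)q^n\sum_{j\ge0}\binom{n+j}n(1-u)^j=\nu(N-n)q^nu^{-n-1}.
$$
If $u^{-n}\le x$, the right side is at most $(x/\gamma)\nu(N-n)q^n$. Therefore
$$
\mathbb P(\hat r\ne Y)\le\mathbb P(D>d)+\mathbb P(u^{-V}>x)+\frac x\gamma\sum_{n=1}^d\nu(N-n)\mathbb E[q^nf_n].
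$$
Lemma 1 now gives (9).

*Proof of (10).* We may assume $e(\Lambda+h+1)<N$. Use the one-test model with $q=1/e$ and $\eta=1/(1+e^{-h})$. Put $n_0=\lceil\Lambda+h\rceil$, and let $\mathcal E$ consist of the matrices with $n_0\le n<N$ zeros. For these matrices,
$$
\eta\,\nu(N-n)e^{-n}<\eta e^{-\Lambda-h}=(1-\eta)\nu(0)\le(1-\eta)\nu(n).
$$
Hence (6) applies. By (5), $\sum_{\mathcal E}A_0\le1-\eta\le e^{-h}$.

To bound $\sum_{\mathcal E}A_1$, keep only the matrices whose first entry is one. Let $U$ be the $n_0$th smallest of $N-1$ independent uniform variables, independent of $\pi$. Then
$$
\begin{aligned}
\sum_{\mathcal E}A_1&\ge\mathbb P(Y=1,\ X_1=1,\ V\ge n_0)\\
&=\eta\,\mathbb E\big[\pi\,\mathbf 1\{U\le(1-\pi)/e\}\big]=\frac{\eta a}{a+1}\,\mathbb E\big[(1-eU)_+^{a+1}\big].
\end{aligned}
$$
Apply Jensen's inequality with $\mathbb EU=n_0/N$, and use $\eta\ge1-e^{-h}$. ∎

**Theorem 3 (Sharp threshold).** *Let $a\to\infty$ and $N=N(a)\ge3$. If $N/a\to\infty$, then*
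$$
\log\frac1{R(N,a)}=(e+o(1))\,\frac{a^2\log(N/a)}N+o(1).\tag{11}
$$
*If $N/(a^2\log a)\to\tau\in[0,\infty]$, then*
$$
R(N,a)\to\exp(-e/\tau),
$$
*read as $0$ at $\tau=0$ and $1$ at $\tau=\infty$. In particular, $R(N,a)\to0$ if and only if $N=o(a^2\log a)$.*

*Proof.* Suppose $L=\log(N/a)\to\infty$, and put $\sigma=a^2L/N$. Then $\sigma=o(a)$ and $\gamma\sim a/N$.

Take $h=a$ in (10). By (3), $\Lambda+h+1\le(1+o(1))aL=o(N)$, so
$$
R\ge(1-o(1))e^{-(e+o(1))\sigma}-2e^{-a}.
$$
The last term is negligible because $\sigma=o(a)$.

For the upper bound, pass to subsequences. If $\sigma\to0$, the bound $R\le1$ suffices. Otherwise assume $\sigma$ is bounded away from zero. Take $d=\lfloor aL^2\rfloor=o(N)$ and $x=\gamma e^{-a}/\rho(d)$. By (3), $\log x\ge(1-o(1))aL$. The three terms of (9) are then at most
$$
e^{-(1-o(1))\sigma L},\qquad e^{-(e-o(1))\sigma},\qquad e^{-a}.
$$
The first and third are $o(e^{-e\sigma})$. This proves (11).

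For $0<\tau<\infty$ we have $\sigma\to1/\tau$. Since $\sigma$ decreases in $N$ for $N\ge ea$, the endpoint cases follow whenever $N/a\to\infty$.

It remains to show that $R\to0$ along subsequences with $N=O(a)$. There $\gamma$ is bounded away from zero. With $d=\lfloor N/3\rfloor$, Bernoulli's inequality gives $(1-\gamma)^{d+1}\le a^{-1/3}$ and $\rho(d)\le(1+a/N)^{-2N/3}\le a^{-2/3}$. Take $x=a^{1/3}$ in (9). ∎

**Remark 4 (Exact joint MAP has the same threshold).** Theorem 3 also holds for the rule that maximizes $w_r(\ell)$ over all $r$ and $\ell\ge1$. In Lemma 1, replace $w_{\hat r}(k_{\hat r})$ by the maximizing weight. For the lower bound with $h=a$, (C2) leaves only $w_1(1)$ to check. For $n\ge n_0\ge a$,
$$
\frac{w_1(1)}{w_0(n)}=e^a\,\frac{\nu(1)}{\nu(n)}\,\frac{\binom Nnq^n(1-q)^{N-n}}{N(1-q)}\le e^a\,4^{-a+o(a)}<1
$$
for large $a$, by (2) and Stirling's formula. Removing the whole-group restriction therefore does not move the threshold.

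The one-test construction also describes smaller budgets. For $1\le n\le N/2$, put $q_n=(\nu(n)/\nu(N-n))^{1/n}\in(0,1]$, and define
$$
\Psi(N,a)=\max\{P_q(n):\ 1\le n\le N/2,\ \ 0\le q\le q_n\}.
$$

**Theorem 5 (One test is nearly extremal at every budget).** *For all $a>1$ and $N\ge3$,*
$$
\frac{\Psi(N,a)}{6aN^2}\le R(N,a)\le N^2\,\Psi(N,a),
$$
*and the lower bound holds with the supremum restricted to $M=1$. Uniformly over $3\le N\le a$,*
$$
\log\frac1{R(N,a)}=\frac N2\log\frac aN+O(N+\log a).
$$

*Proof.* Put $m=\lfloor N/2\rfloor$. The term $j=0$ of (4) gives $\Psi\ge P_{q_m}(m)\ge\nu(m)$. Monotonicity of $\nu$ gives $P_q(n)\le\binom{N+1}{n+1}\nu(N-n)q^n$. Hence
$$
\nu(m)\le\Psi\le2^N\nu(m).\tag{12}
$$

For the upper bound, $\mathbb P(V\ge N/2)\le\rho(m)\le(m+1)\Psi$. Now let $1\le n<N/2$. By (4), $P_q(n)/q^n$ is nonincreasing in $q$, so
$$
P_q(n)\le\Psi\,\big(1+(q/q_n)^n\big)\quad\text{for every }q.
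$$
Taking $d=n$ in (8) gives $\mathbb E[q^nf_n]\le n\nu(n)/\nu(N-n)=nq_n^n$. Thus $\mathbb E[P_q(n)f_n]\le(n+1)\Psi$. Summing and using (7) yields $\Delta\le(m+1)^2\Psi\le N^2\Psi$.

For the lower bound, let $(n,q^*)$ attain $\Psi$ and set $q=(1-1/N)q^*$. Then $P_q(n)\ge(1-1/N)^n\Psi\ge\Psi/2$. With $k=N-n\ge2$, write
$$
P_q(n)=\sum_{\ell=0}^k\xi_\ell,\qquad \xi_\ell=\nu(\ell)\binom{N-\ell}nq^n(1-q)^{k-\ell}.
$$
In the one-test model, exchangeability gives $\binom NnA_1=\eta\sum_\ell(\ell/k)\xi_\ell$.

Since $q\le q_n$, the two whole-group weights in (5) tie at some $\eta_0\in[1/2,1)$. At this value $\binom NnA_0=\eta_0\xi_k$. Apply (6) to the matrices with $n$ zeros and let $\eta$ increase to $\eta_0$. This gives
$$
R\ge\frac1{2N}\sum_{\ell=1}^{k-1}\xi_\ell.
$$
The two omitted terms satisfy
$$
\frac{\xi_0}{\xi_1}=\frac{N(1-q)}{ak}\le2,\qquad \frac{\xi_k}{\xi_{k-1}}=\frac{a+k-1}{k(n+1)(1-q)}\le\frac{aN}2.
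$$
Consequently $\Psi/2\le(3+aN/2)\sum_{\ell=1}^{k-1}\xi_\ell$. Since $3\le aN$, the lower bound follows.

Finally, suppose $N\le a$. By (2), $\nu(m)$ is the product of $\nu(N)\in[1/2,1]$ and $\lceil N/2\rceil$ factors, each between $N/(4a)$ and $N/a$. Combining this with (12) proves the last assertion. ∎

## 5. Collapse under the published prior family

The one-test construction places $\theta_0$ near one, whereas B4's default priors place it near zero. This section shows that the published family fails as well. A *nondegenerate world* fixes $Y=y$ and $(\pi,\theta_0,\theta_1)\in(0,1)^3$. Its rows are iid with a law $p$ of full support. Write $\bar y$ for the bitwise complement of $y$.

**Theorem 6 (Two tests favor the rarer complement).** *Let $M=2$ and fix any eight positive shapes. In every nondegenerate world with $p_y>p_{\bar y}$, almost surely $\hat r\ne y$ for all large $N$. Under B4's own prior,*
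$$
\limsup_{N\to\infty}\ \mathbb P(\text{B4 selects a correct candidate})\le\mathbb P(\pi<1/2).
$$
*The right side equals $2^{-a}$ when $b=1$.*

*Proof.* Let $\alpha,\beta$ be the probabilities of the two signatures other than $y$ and $\bar y$. Take $r\in\{y,\bar y\}$, and put $c=p_{\bar r}$ and $v=1-p_r=c+\alpha+\beta$. Outside group $r$, one column agrees with $r$ on mass $\alpha$, and the other agrees on mass $\beta$.

If $r\in\{01,10\}$, the last two terms in (C3) sum to $\Phi(\alpha,v)+\Phi(\beta,v)$. If $r\in\{00,11\}$, then $\alpha=\beta$, and they sum to $\Phi(2\alpha,2v)$, which is the same quantity. Expanding gives
$$
F_r=\sum_s\varphi(p_s)-J(p_{\bar r}),
$$
where, because $\varphi''(x)=1/x$,
$$
J(c)=\varphi(c+\alpha+\beta)-\varphi(c+\alpha)-\varphi(c+\beta)+\varphi(c)=\int_0^\alpha\!\!\int_0^\beta\frac{ds\,dt}{c+s+t}.
$$
The function $J$ is strictly decreasing. Hence $F_{\bar y}-F_y=J(p_{\bar y})-J(p_y)>0$, and (C3) proves the first assertion.

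If $\pi\ge1/2$, then $p_y>1/2>p_{\bar y}$. Averaging over worlds and applying dominated convergence proves the second assertion. ∎

The condition $p_y>p_{\bar y}$ also holds for every $\pi$ when $\theta_1\ge1/2\ge\theta_0$. The failure is thus not confined to worlds in which most candidates are correct.

**Theorem 7 (The two-test transition).** *Let $M=2$ and use the published family, with any $b_0=b_0(a)\ge1$. Suppose $a\to\infty$ and $N/(a(a+b_0)\log a)\to\tau\in(0,\infty)$. Then*
$$
\Delta\to\int_0^1\exp\Big(-\frac1{\tau\,g(\theta)}\Big)\,d\theta,\qquad g(\theta)=(1-\theta)\big[\varphi(1-\theta)+\varphi(1+\theta)\big].
$$

*Proof.* By (7), it suffices to find the limit of $\mathbb P(\hat r\ne Y)$. We have $\mathbb P(Y=11)=a/(a+2)\to1$. Write $\pi=e^{-G/a}$, where $G$ is standard exponential. Condition on $Y=11$, on $G$, and on the uniform variable $\theta=\theta_1$.

Put $\lambda=(a+b_0)\log a$. By the law of large numbers,
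$$
(k_{00},k_{01},k_{10})/\lambda\to\tau G(1-\theta)\,(1-\theta,\ \theta,\ \theta)\tag{13}
$$
in probability. It is enough to analyze deterministic count sequences with this limit. Write $k=k_{00}$, $s=k_{01}+k_{10}$ and $n=k+s$.

Drop the common factor $Z^{-1}$ from (1). The test-prior factors and $\mathrm B(1,b_0)=1/b_0$ are $e^{o(\lambda)}$. Up to such factors, the whole-group weights are
$$
\begin{aligned}
11:&\quad \mathrm B(n+1,\ a+N-n)\ \mathrm B(s+1,\ s+2k+1),\\
00:&\quad \mathrm B(k+a,\ N-k+1)\ \mathrm B(s+b_0,\ 2N-2k-s+1),\\
01:&\quad \mathrm B(k_{01}+a,\ N-k_{01}+1)\ \mathrm B(k_{10}+k+1,\ N-n+1)\\
&\qquad\cdot\mathrm B(k+b_0,\ N-n+k_{10}+1).
\end{aligned}
$$

Let $\psi(u)=u\log(u/N)-u$. For $u\asymp\lambda$ and $v=iN+O(\lambda)$ with $i\in\{1,2\}$, Stirling's formula gives
$$
\log\mathrm B(u,v)=\psi(u)-u\log i+O(\lambda^2/N+\log\lambda).
$$
The error is $o(\lambda)$ because $N\asymp a\lambda$. When both arguments have order $\lambda$, Stirling's formula instead gives $\log\mathrm B(u,v)=\Phi(u,u+v)+o(\lambda)$.

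For $u\asymp\lambda$ we have $\psi'(u)=-\log a+O(1)$. Since $a+b_0=o(\lambda)$, the shifts by $a$ and $b_0$ together lower the score of $00$ by $\lambda+o(\lambda)$. Therefore
$$
\begin{aligned}
S_{11}&=\psi(n)+\Phi(s,2n)+o(\lambda)=-n\log a+O(\lambda),\\
S_{00}&=\psi(k)+\psi(s)-s\log2-\lambda+o(\lambda),\\
S_{01}&=-(n+k)\log a+O(\lambda).
\end{aligned}
$$
Because $k\asymp\lambda$, signature $01$ eventually loses to $11$. By symmetry, so does $10$. For the remaining pair,
$$
S_{00}-S_{11}=\varphi(k)-2\varphi(k+s/2)+\varphi(k+s)-\lambda+o(\lambda).
$$
The second difference is continuous and homogeneous of degree one. Thus (13) gives
$$
(S_{00}-S_{11})/\lambda\to\tau G\,g(\theta)-1.
$$
Strict convexity of $\varphi$ makes $g$ positive on $(0,1)$. By dominated convergence, $\mathbb P(\hat r\ne Y)\to\mathbb P(\tau Gg(\theta)>1)$, which is the stated integral. ∎

The integral increases from zero to one with $\tau$. When $b_0=O(a)$, the published family therefore attains the order $a^2\log a$ of Theorem 3.

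**Theorem 8 (Three or more tests).** *Fix $M\ge3$ and use the published family. As $a\to\infty$, uniformly in $b_0$, both $\liminf_{N\to\infty}\Delta$ and $\limsup_{N\to\infty}\Delta$ equal*
$$
\frac{c_M+o(1)}{\log a},\qquad c_M=\frac{2M(M-1)}{(M-2)(M+1)}\log\frac M{M-1}.
$$

*Proof.* Except with probability $M/(a+M)$, the vector $Y$ equals $y=1\cdots1$. Condition on this event. Put $\delta=1-\pi$, $t=1-\theta_1$ and $\varepsilon=\delta t$. The variable $t$ is uniform, and each column fails on mass $\varepsilon$.

For a signature $r$ with $z\ge1$ zeros, define the polynomials
$$
P=t^{z-1}(1-t)^{M-z},\qquad Q=\frac{1-(1-t)^M}t.
$$
Then $p_r=\varepsilon P$ and $1-p_y=\varepsilon Q$. By (C3),
$$
\begin{aligned}
F_y&=\Phi(\varepsilon Q,1)+M\varepsilon\,\Phi(1,Q),\\
F_r&=\Phi(\varepsilon P,1)+z\,\Phi\big(\varepsilon(1-P),1-\varepsilon P\big)+(M-z)\,\Phi(\varepsilon,1-\varepsilon P).
\end{aligned}
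$$
For nonnegative $u,v=O(\varepsilon)$, we have $\Phi(u,1-v)=\varphi(u)-u+O(\varepsilon^2)$. Hence, uniformly in $t\in(0,1)$ as $\delta\to0$,
$$
\frac{F_r-F_y}\varepsilon=\beta_z(t)-\kappa_z(t)\log\frac e\varepsilon+O(\delta),\tag{14}
$$
where
$$
\begin{aligned}
\beta_z&=\varphi(P)+z\varphi(1-P)+(M-1)\varphi(Q)-M\varphi(Q-1),\\
\kappa_z&=M-Q-(z-1)P=\sum_{i=2}^M(i-1)\Big[\binom Mi-\mathbf 1\{i=z\}\Big]t^{i-1}(1-t)^{M-i}.
\end{aligned}
$$
The last identity uses $t(M-Q)=\mathbb E(\mathrm{Bin}(M,t)-1)_+$.

Each $\beta_z$ is continuous on $[0,1]$, with
$$
\beta_z(0)=M(M-1)\log\frac M{M-1},\qquad\beta_z(1)=0.
$$
The terms $i=M-1$ and $i=2$ of the sum give, respectively,
$$
\kappa_z(t)\ge t^{M-2}(1-t),\qquad \kappa_z(t)=\Big[\binom M2-\mathbf 1\{z=2\}\Big]t+O(t^2).\tag{15}
$$
Note that $c_M=\beta_2(0)/\big(\binom M2-1\big)$.

Put $L=\log(1/\delta)$. If $F_r\ge F_y$, then (14) forces $\kappa_z(t)L\le\beta_z(t)+O(\delta)$. By the first part of (15), $t$ must lie within $o(1)$ of $0$ or $1$. Near $1$, the identity $\beta_z(1)=0$ forces $1-t=o(1/L)$. Near $0$, the second part of (15) forces $tL\le c_M+o(1)$.

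Conversely, fix $c<c_M$. For $0<t\le c/L$ we have $t\log(e/\varepsilon)\le c+o(1)$. Equation (14) with $z=2$ then gives $F_r>F_y$ once $\delta$ is small. Consequently the sets
$$
\{t:\max_{r\ne y}F_r>F_y\}\quad\text{and}\quad\{t:\max_{r\ne y}F_r\ge F_y\}
$$
both have measure $(c_M+o(1))/L$. By (C3), B4 eventually rejects $y$ on the first set and eventually selects $y$ outside the second. Neither set depends on $b_0$.

Finally, $\delta\in[1/(a\log^2a),\ (\log a)/a]$ except with probability $O(1/\log^2a)$. On this interval $L\sim\log a$. Averaging over $\delta$ and applying (7) completes the proof. ∎

**Remark 9.** The limits $F_r$ do not depend on the shapes. If we change $a_1$ from $1$ to $\log^2a$, then $t\le c_M/(2L)$ with probability tending to one. The same proof gives $\liminf_{N\to\infty}\Delta\to1$ as $a\to\infty$. Thus no fixed number of tests excludes near-total collapse for all Beta priors.

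## 6. Numerical consequences at the default prior strength

Table 2 evaluates Theorem 2 at $a=1000$. The first two rows use $\rho(d)\le(N/(N+a))^{N-d}$, and the others use (3). At the practical budget $N=100$, the expected-loss guarantee improves from about $0.92$ to below $10^{-36}$.

*Table 2. Bounds on $R(N,1000)$. The upper bounds cover every test count and every choice of the six other shapes. The lower bounds use the one-test construction.*

| $N$ | Upper bound from (C1) | Theorem 2 | Parameters |
|---|---|---|---|
| $10$ | $0.025$ | $R<10^{-8}$ | $d=4,\ x=10^3$ |
| $100$ | $0.92$ | $R<10^{-36}$ | $d=49,\ x=10^{15}$ |
| $10^6$ | $\approx1$ | $R<2\times10^{-5}$ | $d=12{,}000,\ x=e^{4300}$ |
| $10^7$ | $\approx1$ | $R<0.25$ | $d=50{,}000,\ x=e^{5250}$ |
| $10^8$ | $\approx1$ | $R>0.70$ | $h=10$ |
| $10^9$ | $\approx1$ | $R>0.95$ | $h=10$ |

The proof of Theorem 7 places the switch in a given world near
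$$
N=\frac{(a+b_0)\log a}{(1-\pi)\,g(\theta_1)}.
$$
Cai's numerical example has $1-\pi=1/1001$ and $\theta_1=1/2$, where $g(1/2)=\frac14\log(27/16)$. For $b_0=10^4,10^5,10^6$, the formula gives about $5.8\times10^8$, $5.3\times10^9$ and $5.3\times10^{10}$. Each value lies between the first failing grid point reported in [1, Appendix A] and the preceding grid point. The factor $a+b_0$ accounts for the tenfold shifts reported there. This comparison is a consistency check of an asymptotic formula and gives no finite guarantee.

## 7. What the threshold does and does not settle

Under the model, a strong candidate prior protects B4 for far longer than the per-matrix correction bound indicates. The uniform protection ends at $a^2\log a$, and exact joint MAP has the same threshold.

These failures are avoidable with the same observations. Exact marginal inference succeeds with probability at least $a/(a+1)$ under every prior with $b=1$. This includes the priors under which B4 almost always fails.

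The results do not enlarge Cai's certificate for an individual matrix. They also leave open the transition window of the published family for $M\ge3$. For that family with growing $M$, we prove only the uniform upper bounds of Section 4.

### 7.1 Threats to validity

**Model validity.** Expected loss is measured under B4's own prior. With $a=1000$, this prior expects nearly every candidate to be correct, which is not true of the archives examined in [1]. The small values in Table 2 are therefore not accuracy guarantees for those archives.

**Scale.** At the default strength, the failures we quantify require tens of millions of candidates or more. They limit what can be proved about B4, but give no evidence of failure at ordinary budgets. The error term in Theorem 8 is not quantified at $a=1000$.

## Data availability

No datasets or experiments were used. The values in Section 6 follow by substitution into the displayed formulas.

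## Appendix A. Other values of $b$

Define $R_b(N,a)$ in the same way as $R(N,a)$, with candidate prior $\mathrm{Beta}(a,b)$.

**Proposition 10.** *Fix $b>0$ and $\tau\in(0,\infty)$. If $a\to\infty$ and $N\sim\tau a^2\log a$, then $R_b(N,a)\to\mathbb P(G_b>e/\tau)$, where $G_b\sim\mathrm{Gamma}(b,1)$.*

*Proof.* Put $\lambda=a\log a$ and $d=\lfloor\lambda\log a\rfloor$. Since $a(1-\pi)$ converges in law to $G_b$, the ratio $D/\lambda$ converges in law to $\tau G_b$. In particular, $\mathbb P(D>d)\to0$.

The probability $\mathbb P(K=k)$ differs from its value in (2) by the factor
$$
\frac{\Gamma(N-k+b)\,\Gamma(N+a+1)\,\Gamma(a+b)}{\Gamma(N-k+1)\,\Gamma(N+a+b)\,\Gamma(a+1)\,\Gamma(b)}=e^{O(\log a)},
$$
uniformly in $k$. By (2) and (3), uniformly for $n\le d$,
$$
\mathbb P(K=n)=e^{-(1+o(1))\lambda},\qquad\mathbb P(D=n)=e^{o(\lambda)}.\tag{16}
$$

Fix $\epsilon\in(0,1)$. Lemma 1 and (16) give $\mathbb E[q^nf_n]\le e^{-(1-o(1))\lambda}$ for $n\le d$, uniformly over $M$ and the other shapes. Hence
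$$
\mathbb P\big(\hat r\ne Y,\ V\le d,\ V\log(1/q)\le(1-\epsilon)\lambda\big)\le d\,e^{-(\epsilon-o(1))\lambda}\to0.
$$
Given $D$ and $\omega$, the variable $V\log(1/q)$ has mean at most $D/e$ and variance at most $Dq\log^2q\le D$. Chebyshev's inequality and (7) therefore yield
$$
\limsup R_b\le\mathbb P(\tau G_b/e\ge1-\epsilon).
$$

For the lower bound, use the one-test model with $q=1/e$ and $\eta=1-1/a$. Equations (5) and (6) remain valid with the new law of $K$. By (16), for large $a$, B4 strictly prefers signature $0$ on the set $\mathcal E$ of matrices with between $(1+\epsilon)\lambda$ and $d$ zeros. We have $\sum_{\mathcal E}A_0\le1/a$, whereas
$$
\sum_{\mathcal E}A_1\ge\mathbb P\big(Y=1,\ X_1=1,\ (1+\epsilon)\lambda\le V\le d\big)\to\mathbb P(\tau G_b/e>1+\epsilon).
$$
Letting $\epsilon\to0$ proves the claim. ∎
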